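# The Dimension of Linkage Disequilibrium under Selection and Uniform Crossover

Claude

*Autonomous unpublished manuscript*

## Abstract

Mühlenbein's exact equations for the response to selection assume linkage equilibrium. Under strong selection a population with two-parent recombination can move far from this state. In this paper we determine what replaces it. We consider an infinite population with $n$ binary loci and uniform crossover. The fitness function is arbitrary and may change in every generation. We assume that relative fitness is bounded by a constant and has variance at most $I^2$. The number $I$ bounds the selection intensity of every trait. We prove that after $O(\log n)$ generations the population is within relative entropy $O(\log^3 n)$ of a mixture of populations in linkage equilibrium, whose gene frequency vectors lie in an affine subspace of dimension at most $\lfloor I^2\rfloor$. This dimension is optimal: with one dimension less the error can be proportional to $n$. At most $\lfloor I^2\rfloor$ principal components of the population have variance above $O(\log^2 n)$, and any two disjoint sets of loci share only $O(\log^3 n)$ bits of information. We also obtain an equation for the cumulative response which does not assume linkage equilibrium. The results are extended to more than two parents and, for tournament selection, to populations of sufficiently large polynomial size.

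## 1 Introduction

A population of binary strings of length $n$ has $2^n$ genotype frequencies. The science of breeding works with far fewer variables. It usually assumes linkage equilibrium, in which the $n$ gene frequencies determine everything else.

Mühlenbein (1997) brought this method to genetic algorithms. He derived exact equations for the response in linkage equilibrium and introduced the univariate marginal distribution algorithm (UMDA), which never leaves that state. He conjectured that two-parent recombination only fluctuates around linkage equilibrium. He also argued that it has no systematic way of detecting interactions between genes. How much linkage disequilibrium matters for two-parent recombination was left open.

Taken literally, the conjecture cannot hold for strong selection. If all hybrids are discarded, several very different types can persist side by side. The real question is what else a population can store. Selection may act on a huge number of gene interactions, and it may act for an unlimited time.

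We show that for uniform crossover and bounded relative fitness it can store very little else. Up to a polylogarithmic amount of information, an individual is obtained by drawing $d$ hidden coordinates and then drawing its genes independently. The gene probabilities are affine functions of the hidden coordinates. The number $d$ is at most the variance of relative fitness. It depends neither on the number of loci nor on the interactions in the fitness function.

The paper is organized as follows. Section 2 defines the model and reviews earlier work. Section 3 relates our assumption to selection intensity. In Section 4 we prove that the genes of an individual are nearly independent once its distant ancestors are given. In Section 5 we prove that the mean of these ancestors is forced towards a subspace of small dimension. The main theorem follows in Section 6, and Section 7 shows that its dimension is optimal. Finite populations are treated in Section 8.

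Throughout, there are $n\ge2$ binary loci and mating is random. The population is infinite except in Section 8.

## 2 Robbins' proportions, recombination and selection

Let $p_t(x)$ be the frequency of genotype $x\in\{0,1\}^n$ at generation $t$. The selected parents have frequencies

$$p_t^s(x)=w_t(x)\,p_t(x).\tag{1}$$

The *relative fitness* $w_t\ge0$ has mean 1 under $p_t$. It may depend on $t$ and on the population in any way.

A child has $r\ge2$ parents, drawn independently from $p^s_t$. A *mask* $S\in\{1,\dots,r\}^n$ is drawn uniformly, and locus $i$ is copied from parent $S_i$. For $r=2$ this is uniform crossover (Syswerda, 1989), or Mendelian recombination of unlinked genes. The child may then undergo mutation. Mutation acts independently at different loci, with rates that may depend on the locus, the allele and the generation. The distribution of the child is $p_{t+1}$.

For $q\in[0,1]^n$ and a fitness function $f$ let

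$$\pi_q(x)=\prod_{i=1}^n q_i^{x_i}(1-q_i)^{1-x_i},\qquad W(q)=\sum_x\pi_q(x)f(x).$$

The distribution $\pi_q$ is said to be in *Robbins' proportions*, or in linkage equilibrium. The function $W$ is the average fitness of UMDA. It is affine in each $q_i$.

**Definition:** *A $d$-dimensional mixture is a finite mixture $\sum_j\theta_j\pi_{q_j}$ whose vectors $q_j$ lie in an affine subspace of $\mathbb R^n$ of dimension at most $d$.*

The 0-dimensional mixtures are Robbins' proportions, and every distribution is an $n$-dimensional mixture. We measure errors by the relative entropy $D(p\|p')=\sum_x p(x)\ln(p(x)/p'(x))$.

Without selection the situation is well understood. Geiringer (1944) proved convergence to Robbins' proportions. Rabani, Rabinovich and Sinclair (1998) showed that uniform crossover needs $\Theta(\log n)$ generations. Caputo and Sinclair (2018) determined the rate of decay of relative entropy. Caputo, Labbé and Lacoin (2024) proved a cutoff at $\log_2 n$ generations. They use the fact that, without selection, the genes of an individual are exactly independent given its ancestors. Section 4 starts from this representation.

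With selection, the classical theory is that of quasi-linkage equilibrium (Kimura, 1965). Nagylaki (1993) made it rigorous for weak selection on a fixed number of loci. Strong selection on a polygenic trait was studied by Bulmer (1980) and by Turelli and Barton (1994). Barton, Etheridge and Véber (2017) justified the infinitesimal model for such a trait by conditioning on the pedigree. Neher and Shraiman (2009) found, by simulation and approximate analysis, a transition to competing clones when epistasis is strong relative to recombination. Even constant selection on haplotypes can produce cycles and chaos (arXiv:2612.27555).

We know of no earlier published description of the whole genotype distribution that holds for strong selection, arbitrary epistasis and many loci. Approximation by mixtures of product distributions is a familiar theme in probability; see Austin (2020).

## 3 Selection intensity

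The selection differential of a trait $\varphi$ is the covariance of $w_t$ and $\varphi$. Its selection intensity is this covariance divided by the standard deviation of $\varphi$. By the Cauchy–Schwarz inequality, the largest intensity over all traits is the standard deviation of $w_t$. The variance of $w_t$ is Crow's (1958) index of the opportunity for selection.

**Definition:** *Let $r'=r/(r-1)$ and $\alpha,B\ge1$. Selection is $(\alpha,B)$-bounded if in every generation*

$$w_t\le\alpha,\qquad \sum_x p_t(x)\,w_t(x)^{r'}\le B.\tag{2}$$

*We put $d=\lfloor B\rfloor-1$.*

For two parents we write $B=1+I^2$. The second condition then says that the variance of $w_t$ is at most $I^2$, and $d=\lfloor I^2\rfloor$. The bound $\alpha$ will affect only constants.

For truncation selection with ratio $\tau$ we have $w_t\le1/\tau$, so we may take $B=\tau^{-1/(r-1)}$. Genotypes tied at the truncation point are kept in equal proportion. For tournaments of size $s$, $w_t(x)$ is the conditional mean of $sU^{s-1}$, where the rank $U$ is uniform on $[0,1]$. Jensen's inequality then gives the value in Table 1.

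| Selection | $\alpha$ | $I^2$ | $d$ |
|---|---|---|---|
| proportionate | $\sup_t\max f/\bar f(t)$ | $\sup_t V(t)/\bar f(t)^2$ | $\lfloor I^2\rfloor$ |
| truncation | $1/\tau$ | $(1-\tau)/\tau$ | 1, 3, 7 for $\tau=\frac12,\frac14,\frac18$ |
| tournament | $s$ | $(s-1)^2/(2s-1)$ | 0, 1, 4 for $s=2,5,10$ |

*Table 1: The bounds for two parents. $\bar f(t)$ and $V(t)$ are the mean and variance of fitness.*

For truncation, $I$ is the distribution-free bound in Equation 30 of Mühlenbein (1997). He found that it overestimates the intensity for the usual fitness distributions. It turns out to be exactly the right quantity for the dimension.

The reason is a counting inequality. Let disjoint sets $U_i$ have frequencies $a_i>0$ before selection and $a_i^s$ after it. Hölder's inequality gives $a_i^s\le E[w_t^{r'};U_i]^{1/r'}a_i^{1/r}$. Therefore

$$\sum_i\left(\frac{a_i^s}{a_i^{1/r}}\right)^{r'}\le B.\tag{3}$$

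Suppose a type is produced only when all $r$ parents have that type. Then $a_i^{1/r}$ is its frequency among the previous parents. If the type does not decline, it contributes at least 1 to the sum. So at most $\lfloor B\rfloor$ such types can keep their frequencies, and they span at most $d$ dimensions. The next two sections turn this observation into a proof for arbitrary populations.

## 4 Analysis of the pedigree

In this section there is no mutation. The pedigree of an individual of generation $T\ge1$ is a complete $r$-ary tree. The individual is the root, at depth 0. The nodes at depth $j\ge1$ are selected members of generation $T-j$. We call the nodes at depth $T$ *founders*.

The genotypes of the founders and the masks $S_u$ of the other nodes determine all genotypes $x_u$. Their joint distribution is

$$Q=\prod_{u\text{ founder}}p_0^s(x_u)\prod_{u\text{ not founder}}r^{-n}\ \prod_{j=1}^{T-1}\ \prod_{u\text{ at depth }j}w_{T-j}(x_u).\tag{4}$$

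Indeed, consider a node at depth $j\ge1$ together with its ancestors. By induction from the founders, their factors form a probability distribution under which the node has distribution $p^s_{T-j}$. So $Q$ is a probability distribution, and the root genotype $x$ has distribution $p_T$.

Let $m\in[0,1]^n$ be the average of the $r^T$ founder genotypes. Without selection, $x$ has distribution $\pi_m$ given the founders. With selection, exponentially many factors $w$ distort this distribution. Their total effect is nevertheless polynomial in $T$.

**Theorem 1** *Let $w_t\le\alpha$ for all $t$. Then*

$$E\,D\big(Q(x\in\cdot\mid\text{founders})\,\big\|\,\pi_m\big)\le 2rT^2(2+T\ln r)\ln\alpha.\tag{5}$$

*If changing one locus changes $f$ by at most $\Delta$, then*

$$|Ef(x)-EW(m)|\le\Delta\,T\sqrt{n\ln\alpha}.\tag{6}$$

*For every unit vector $v$,*

$$E\langle v,x-m\rangle^2\le T^2(3+\ln\alpha)^2.\tag{7}$$

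**Proof:** We first bound the bias of the masks. Fix a depth $j<T$. Let $Q_j$ be the product (4) without the factors $w$ at depths $1,\dots,j$. This is again a probability distribution. Under $Q_j$ the mask entries at depths $0,\dots,j$ are uniform and independent. They are also independent of the founders and the deeper masks. At most $2r^j$ factors were removed, so

$$D(Q\|Q_j)\le2r^j\ln\alpha.\tag{8}$$

Let $\mathcal G_i$ be the information consisting of the founders and all mask entries at loci $1,\dots,i-1$. Let $\mathcal H_{j,i}$ consist of $\mathcal G_i$ and all masks deeper than $j$. For a node $u$ at depth $j$, consider the distribution under $Q$ of $S_{u,i}$ given $\mathcal H_{j,i}$. Let $\varepsilon_{u,i}$ be its total variation distance from the uniform distribution.

Apply the chain rule to (8). Reveal first the founders and the deeper masks, and then the remaining masks one locus at a time. Relative entropy with respect to a product distribution is at least the sum of the relative entropies of the marginals. Pinsker's inequality therefore gives $\sum_i\sum_u2E\varepsilon_{u,i}^2\le 2r^j\ln\alpha$, where $u$ runs over depth $j$. We write this as

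$$\sum_{i=1}^nE\,e_{j,i}^2\le\ln\alpha,\qquad e_{j,i}=\Big(r^{-j}\sum_{u\text{ at depth }j}E[\varepsilon_{u,i}^2\mid\mathcal G_i]\Big)^{1/2}.\tag{9}$$

Next we follow a single locus through the tree. Define

$$y_{j,i}=r^{-j}\sum_{u\text{ at depth }j}Q(x_{u,i}=1\mid\mathcal G_i).$$

Then $y_{T,i}=m_i$. The genotypes of the parents of a node $u$ at depth $j$ are determined by $\mathcal H_{j,i}$. Given $\mathcal H_{j,i}$, the mean of $x_{u,i}$ differs from the average of the parental alleles by at most $\varepsilon_{u,i}$. The difference is zero if the parents agree at locus $i$.

If they disagree, at least one parent carries each allele. Hence the probability of disagreement given $\mathcal G_i$, averaged over $u$, is at most $r\min(y_{j+1,i},1-y_{j+1,i})$. The Cauchy–Schwarz inequality gives

$$|y_{j,i}-y_{j+1,i}|\le e_{j,i}\sqrt{\min\{1,\ ry_{j+1,i},\ r(1-y_{j+1,i})\}}.\tag{10}$$

Consequently $\sqrt{y_{j,i}}$ and $\sqrt{1-y_{j,i}}$ each change by at most $\sqrt r\,e_{j,i}$ between depths $j+1$ and $j$. Summing over $j$ and using the Cauchy–Schwarz inequality again, we obtain

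$$H_i:=\big(\sqrt{y_{0,i}}-\sqrt{m_i}\big)^2+\big(\sqrt{1-y_{0,i}}-\sqrt{1-m_i}\big)^2\le2rT\sum_{j<T}e_{j,i}^2 .$$

By (9), $\sum_iEH_i\le2rT^2\ln\alpha$.

If $m_i\in\{0,1\}$, then $y_{0,i}=m_i$. Otherwise both $m_i$ and $1-m_i$ are at least $r^{-T}$. The inequality in the Appendix shows that the relative entropy of Bernoulli$(y_{0,i})$ with respect to Bernoulli$(m_i)$ is at most $(2+T\ln r)H_i$.

Now expand the left side of (5) by the chain rule over the loci. The $i$th term is conditioned on the founders and on $x_1,\dots,x_{i-1}$. These are determined by $\mathcal G_i$. By convexity, conditioning on all of $\mathcal G_i$ can only increase the expected term. This proves (5).

For (6), pass from $W(m)$ to $W(x)=f(x)$ by replacing $m_i$ with $x_i$ for $i=1,\dots,n$. The $i$th increment is $x_i-m_i$ times a factor which is determined by $\mathcal G_i$ and has absolute value at most $\Delta$. Its mean is therefore at most $\Delta E|y_{0,i}-m_i|$ in absolute value. By (10) and (9),

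$$\sum_iE|y_{0,i}-m_i|\le\sum_{j<T}\sum_iEe_{j,i}\le T\sqrt{n\ln\alpha}.$$

For (7), give each individual the value $\zeta=\langle v,x-m\rangle$, computed from its own genotype and its own founders. Founders have $\zeta=0$. The value of a child is the average of the values of its parents plus a term $\xi$ due to the mask. Hoeffding's lemma gives $E[e^{\pm\xi}\mid\text{pedigrees of the parents}]\le e^{1/8}$.

By convexity of the exponential, recombination multiplies $Ee^{\pm\zeta}$ by at most $e^{1/8}$. Selection multiplies it by at most $\alpha$. At the root we thus have $Ee^{|\zeta|}\le e^a$ with $a=\ln2+T(\ln\alpha+1/8)$. Then $Q(|\zeta|>a+z)\le e^{-z}$ for $z\ge0$. Hence $\|\zeta\|_2\le a+\sqrt2\le T(3+\ln\alpha)$. □

**Remark:** Combining the chain rule with Pinsker's inequality is the method of Marton (1986). Limits on the information gained by selection were studied in other settings by MacKay (2003, Chapter 19) and by Hledík, Barton and Tkačik (2022).

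It remains to find out where the vector $m$ can lie.

## 5 Blending inheritance with selection

The founder mean of a child is exactly the average of the founder means of its parents. It is inherited by blending, without segregation. For a distribution $\nu$ on a Euclidean space, let $\nu^\circ$ be the distribution of the average of $r$ independent samples.

**Definition:** *A blending process is a sequence $\nu_0,\nu_1,\dots$ of finitely supported probability distributions with*

$$\nu_{t+1}=g_t\,\nu_t^\circ,\qquad0\le g_t\le\alpha,\qquad\int g_t^{r'}d\nu_t^\circ\le B.$$

Under (2), the founder means of the selected individuals of successive generations form a blending process. Here $g_t$ is the conditional mean of $w_{t+1}$ given the founder mean, and Jensen's inequality preserves both bounds. For the same reason, an affine image of a blending process is a blending process. A finite sequence can be continued with $g_t=1$.

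**Theorem 2** *There are constants $C,c>0$, depending only on $r,\alpha,B$, with the following property. For every blending process in $[0,1]^n$ and every $t$ there is an affine subspace $A$ of dimension at most $d$ such that*

$$\int\operatorname{dist}(y,A)^2\,d\nu_t(y)\le Cn^2e^{-ct}.\tag{11}$$

The convex hull of the support cannot be used for the proof, because extremely rare types may keep it large. The covariance matrix cannot be used directly either, because selection may enlarge it. We use a convex set which discounts rare types and never grows.

Put $\Lambda=4\alpha$ and choose an integer $\ell\ge2$ with $r^{1-\ell}\le1/\Lambda$. For $Y_t$ with distribution $\nu_t$ define

$$M_t(v)=\min_{y\in\mathbb R}\Big\{y+\Lambda\big\|(\langle v,Y_t\rangle-y)_+\big\|_\ell\Big\}.\tag{12}$$

This functional is the higher moment risk measure of Krokhmal (2007). Convex sets of a similar kind are used as trimmed regions in statistics (Koshevoy and Mosler, 1997).

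The minimum exists because $\Lambda>1$. It lies between the mean and the maximum of $\langle v,Y_t\rangle$. The expression in braces is convex and positively homogeneous in $(y,v)$. Hence $M_t$ is the support function of a nonempty compact convex set $K_t$, which lies in the convex hull of the support of $\nu_t$. It follows from (12) that an affine map of the process carries $K_t$ onto the corresponding set of the image process.

**Lemma 1** *Let $\delta_t(v)=M_t(v)-M_{t+1}(v)$ and $c_0=(1-2^{-1/\ell})^{-1}$. Then $\delta_t(v)\ge0$, so $K_{t+1}\subseteq K_t$. Furthermore*

$$\big\|(\langle v,Y_t\rangle-M_t(v))_+\big\|_\ell\le c_0\delta_t(v),\tag{13}$$

$$\Pr\big(\langle v,Y_t\rangle\ge M_t(v)-c_0\delta_t(v)\big)\ge\Lambda^{-\ell}.\tag{14}$$

**Proof:** Let $Z=\langle v,Y_t\rangle$, let $y$ attain the minimum in (12), and put $a=(Z-y)_+$.

If $a$ is not identically zero, differentiation in $y$ gives $\Lambda Ea^{\ell-1}=\|a\|_\ell^{\ell-1}$. Hölder's inequality then gives $\Pr(a>0)\ge\Lambda^{-\ell}$. If $a$ is identically zero, then $y=\max Z$. A small decrease of $y$ cannot decrease the expression in (12), so $\Lambda\Pr(Z=y)^{1/\ell}\ge1$. In both cases

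$$\Pr(Z\ge y)\ge\Lambda^{-\ell},\qquad\|a\|_{\ell-1}^\ell\le\Lambda^{-1}\|a\|_\ell^\ell.$$

Let $a_1,\dots,a_r$ be independent copies of $a$, and expand $E((a_1+\dots+a_r)/r)^\ell$. The pure powers contribute $r^{1-\ell}\|a\|_\ell^\ell$. Every other monomial has mean at most $\|a\|_{\ell-1}^\ell$, and their coefficients sum to less than 1. The positive part is convex and $g_t\le\alpha$. Therefore

$$E(\langle v,Y_{t+1}\rangle-y)_+^\ell\le\alpha\,(r^{1-\ell}+\Lambda^{-1})\,\|a\|_\ell^\ell\le\tfrac12\|a\|_\ell^\ell.$$

Inserting the same $y$ into the definition of $M_{t+1}(v)$ gives

$$c_0\delta_t(v)\ge\Lambda\|a\|_\ell=M_t(v)-y\ge0.$$

Inequality (13) follows because $(Z-M_t(v))_+\le a$. Inequality (14) follows because $y\ge M_t(v)-c_0\delta_t(v)$. □

The lemma says that the boundary of $K_t$ can stand still only where a fixed fraction of the population sits on it. Inequality (3) limits the number of such places.

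**Lemma 2** *Let $k=\lfloor B\rfloor$. There is an integer $J\ge2$, depending only on $r,\alpha,B$, such that every blending process in $\mathbb R^k$ satisfies*

$$\operatorname{vol}K_J\le(1-1/J)\operatorname{vol}K_0.$$

**Proof:** We use three classical facts about compact convex sets in $\mathbb R^k$ (Schneider, 2014).

- A set of positive volume has an affine image lying between the centred balls of radius 1 and $k$ (John).
- A uniformly bounded sequence has a subsequence converging in the Hausdorff metric (Blaschke). Volume is continuous in this metric.
- Every set is the closed convex hull of its exposed points (Straszewicz). A point is exposed if it is the unique maximizer of some linear function on the set.

Suppose the lemma is false. Then for every $j\ge2$ there is a process $\nu^{(j)}$ with $\operatorname{vol}K_j^{(j)}>(1-1/j)\operatorname{vol}K_0^{(j)}$. These volumes are positive. After applying affine maps and passing to a subsequence, $K_0^{(j)}$ converges to a compact convex set $K$ containing the unit ball.

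Fix $t$. By Lemma 1, every limit point of $K_t^{(j)}$ is a compact convex subset of $K$ with the same volume. So it equals $K$. Thus $M_t^{(j)}(v)$ converges to the support function $M(v)$ of $K$, and $\delta_t^{(j)}(v)\to0$.

Inequality (13), applied to the positive and negative coordinate directions, shows that the distributions $\nu^{(j)}_t$ are tight. By a diagonal argument we may assume that they converge weakly to a distribution $\nu_t$ for each $t$. In the limit, (13) shows that $\langle v,\cdot\rangle\le M(v)$ holds $\nu_t$-almost surely. Using countably many $v$, we see that $\nu_t$ is supported in $K$. By (14), the face $\{z\in K:\langle v,z\rangle=M(v)\}$ has $\nu_t$-mass at least $\Lambda^{-\ell}$.

The set $K$ has dimension $k$, so it has at least $k+1$ exposed points $z_0,\dots,z_k$. We have shown that

$$b_{t,i}:=\nu_t(\{z_i\})\ge\Lambda^{-\ell}\qquad\text{for all }t\text{ and }i.\tag{15}$$

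An average of points of $K$ equals $z_i$ only if all of them equal $z_i$. Hence $\nu_t^\circ(\{z_i\})=b_{t,i}^r$.

Take disjoint closed balls $U_i$ centred at the points $z_i$. Weak convergence gives

$$\liminf_j\nu_{t+1}^{(j)}(U_i)\ge b_{t+1,i},\qquad\limsup_j(\nu_t^{(j)})^\circ(U_i)\le\nu_t^\circ(U_i).$$

Apply (3) to these balls and the weight $g^{(j)}_t$. Let $j\to\infty$, and then let the radii tend to zero. We obtain

$$\sum_{i=0}^k\left(\frac{b_{t+1,i}}{b_{t,i}}\right)^{r'}\le B.$$

By the inequality of arithmetic and geometric means,

$$\prod_{i=0}^kb_{t+1,i}\le\left(\frac B{k+1}\right)^{(k+1)/r'}\prod_{i=0}^kb_{t,i}.$$

Since $B<k+1$, the product tends to zero as $t\to\infty$. This contradicts (15). □

**Proof of Theorem 2:** Let $k=d+1$. Choose $z_0\in K_t$. For $i=1,\dots,k$, let $z_i$ be a point of $K_t$ farthest from the affine hull of $z_0,\dots,z_{i-1}$. These distances do not increase with $i$. Let $h$ be the last one, and let $A$ be the affine hull of $z_0,\dots,z_{k-1}$. Then $\dim A\le d$, and all of $K_t$ lies within distance $h$ of $A$.

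If $h>0$, project the process orthogonally onto the affine hull of $z_0,\dots,z_k$. The image of $K_t$ contains a simplex of volume at least $h^k/k!$. The image of $K_0$ has diameter at most $\sqrt n$, and hence volume at most $n^{k/2}$. Repeated use of Lemma 2 gives

$$h\le k\sqrt n\,(1-1/J)^{\lfloor t/J\rfloor/k}.$$

This also holds if $h=0$.

Let $v$ be a unit vector orthogonal to $A$. Both $M_t(v)$ and $M_{t+1}(v)$ lie within $h$ of $\langle v,z_0\rangle$, so $\delta_t(v)\le2h$. By (13), $\|\langle v,Y_t-z_0\rangle_+\|_2\le(1+2c_0)h$. The same holds for $-v$. Summing over an orthonormal basis of such vectors bounds the left side of (11) by $2n(1+2c_0)^2h^2$. □

We can now combine the two parts.

## 6 The structure of the population and the cumulative response

**Theorem 3** *Let selection be $(\alpha,B)$-bounded and let $d=\lfloor B\rfloor-1$; for two parents, $d=\lfloor I^2\rfloor$. Mutation is allowed. There is a constant $C$, depending only on $r,\alpha,B$, such that the following holds for every initial population and every $t\ge C\ln n$. If the initial population is in Robbins' proportions, it holds for every $t\ge0$.*

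*There are at most $(20n)^d$ vectors $q_j\in(0,1)^n$, lying in an affine subspace of dimension at most $d$, and a decomposition $p_t=\sum_j\theta_jp^{(j)}$ into subpopulations, with these properties.*

*(a) The subpopulations are on average close to Robbins' proportions:*

$$D\Big(p_t\,\Big\|\sum_j\theta_j\pi_{q_j}\Big)\le\sum_j\theta_jD\big(p^{(j)}\,\|\,\pi_{q_j}\big)\le C\ln^3n.\tag{16}$$

*(b) For every function $f$ which changes by at most $\Delta$ when one locus is changed,*

$$\Big|\sum_xp_t(x)f(x)-\sum_j\theta_jW(q_j)\Big|\le C\Delta\sqrt n\ln n.\tag{17}$$

*(c) The covariance matrix of the $n$ loci has at most $d$ eigenvalues larger than $C\ln^2n$.*

**Proof:** We first remove mutation. Mutating a child has the same effect on its distribution as mutating each parent independently. Fix the final generation $t$. For each earlier generation, apply in advance all mutation steps still to come, both to the population and to its selected parents. The resulting sequence evolves without mutation and ends in $p_t$. Its relative fitnesses are conditional means of the original ones, so (2) still holds. An initial population in Robbins' proportions remains in Robbins' proportions.

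Robbins' proportions are fixed by recombination. So a run which starts in them can be preceded by any number of generations with $w=1$. We may also restart the clock at any generation. It therefore suffices to treat a run without mutation at the single time $T=\lceil C_1\ln n\rceil$, where $C_1$ depends only on $r,\alpha,B$.

The founder mean $m$ of the root has distribution $\nu_{T-1}^\circ$. The squared distance to an affine subspace is convex. By Theorem 2, for large enough $C_1$ there is an affine subspace $A$ of dimension at most $d$ with

$$E\operatorname{dist}(m,A)^2\le\frac1{64n^4}.\tag{18}$$

Call $m$ *good* if $\operatorname{dist}(m,A)\le1/(8n)$. This fails with probability at most $n^{-2}$.

Let $A_0=A\cap[-\frac1{8n},1+\frac1{8n}]^n$. It contains the projection of every good $m$ onto $A$, so it is not empty. Choose a maximal subset of $A_0$ whose points are more than $1/(8n)$ apart in the maximum norm. Comparing volumes within $A$ shows that it has at most $(16n+5)^d\le(20n)^d$ points.

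To each good $m$ assign a point $z$ of this subset with $\|z-m\|_\infty\le1/(4n)$. To every other $m$ assign an arbitrary point of the subset. Define $q=q(m)$ by

$$q_i=\Big(1-\frac1n\Big)z_i+\frac1{2n}.$$

The possible values of $q$ lie in an affine subspace of dimension at most $d$. They are the vectors of the theorem. Let $\theta_j$ be the probability of the $j$th value, and let $p^{(j)}$ be the distribution of $x$ given this value.

We always have $q_i\ge1/(4n)$ and $1-q_i\ge1/(4n)$, so $\pi_m\le(4n)^n\pi_q$. For good $m$ we have $q_i\ge(1-1/n)m_i$ and $1-q_i\ge(1-1/n)(1-m_i)$, so $\pi_m\le4\pi_q$. Replacing $\pi_m$ by $\pi_q$ in (5) therefore adds at most $\ln4+\ln(4n)/n<3$.

The vector $q$ is determined by the founders. By convexity, conditioning on $q$ alone does not increase the expected relative entropy. This proves the second inequality in (16). The first is the joint convexity of $D$.

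For good $m$ we have $\|q-m\|_1\le2$. Hence $E\|q-m\|_1\le3$ and $|EW(q)-EW(m)|\le3\Delta$. Together with (6) this proves (b).

Finally, let $v$ be a unit vector orthogonal to $A$. By (7) and (18), the variance of $\langle v,x\rangle$ is at most $2T^2(3+\ln\alpha)^2+1$. These vectors span a subspace of codimension at most $d$. The minimax characterization of eigenvalues gives (c). □

Let $R(t)=\bar f(t+1)-\bar f(t)$ be the response to selection. Part (b) gives a response equation for populations in linkage disequilibrium.

**Corollary:** *Under the assumptions of Theorem 3, let $p_0=\pi_{q(0)}$, and let each locus change $f$ by at most $\Delta$. Then for every $t$, with the mixture belonging to generation $t$,*

$$\sum_{t'<t}R(t')=\sum_j\theta_jW(q_j)-W(q(0))+\mathrm{error},\qquad|\mathrm{error}|\le C\Delta\sqrt n\ln n.$$

The bound on the error does not grow with $t$, while the cumulative response can be of order $\Delta n$. The equation is meant for the long term. It is too coarse for a single generation.

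**Corollary:** *Under the assumptions of Theorem 3, the mutual information between the genes in any two disjoint sets of loci is at most $C\ln^3n+d\ln(20n)$.*

**Proof:** Within subpopulation $j$ the mutual information is at most $D(p^{(j)}\|\pi_{q_j})$. Forgetting $j$ adds at most the entropy of $j$. □

For comparison, the uniform distribution on the strings with $x_{2i-1}=x_{2i}$ for all $i$ has $n/2$ bits of mutual information between the odd and the even loci. A dependency tree represents this distribution exactly. The corollary rules out such dependence for the populations of Theorem 3, whatever the fitness function.

## 7 A fitness function with several peaks

We now show that the dimension cannot be lowered. Let $k\ge2$ divide $n$, and split the loci into $k$ blocks of length $b=n/k$. Let $z_j$ be the string with ones exactly in block $j$. Define

$$g_j(x)=b-\|x-z_j\|_1,\qquad f(x)=\max_jg_j(x).\tag{19}$$

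Each $g_j$ is a linear function on $\{0,1\}^n$ with coefficients $\pm1$.

**Theorem 4** *Apply truncation selection with ratio $\tau$ to the function (19), without mutation. Assume either that $\tau<k^{1-r}$ and $p_0$ is uniform on $\{0,1\}^n$, or that $\tau\le k^{1-r}$ and $p_0$ is uniform on $\{z_1,\dots,z_k\}$. Then*

$$\liminf_{t\to\infty}\ \inf_\Pi D(p_t\|\Pi)\ge\frac n{k^{r+2}}-\ln2,$$

*where $\Pi$ ranges over all $(k-2)$-dimensional mixtures.*

**Proof:** We first show that $p^s_t$ converges to the uniform distribution on the peaks $z_j$. In the second case $p_t^s$ equals this distribution for all $t$. Indeed, the peaks are the global optima, and among the offspring they have equal frequencies with sum at least $k^{1-r}\ge\tau$.

Consider the first case. All populations are invariant under permutations of the blocks and permutations within blocks. Label each selected individual by an index $j$ maximizing $g_j$, breaking ties uniformly. Each label has frequency $1/k$. Let $\mu_t$ be the distribution of the selected individuals with label 1, and let $\mu_{t,i}$ be its gene frequencies. The mean fitness $F_t$ of the selected individuals equals the mean of $g_1$ under $\mu_t$.

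With probability $k^{1-r}$, all parents of a child have the same label $j$. In this case let $\xi$ be the value of $g_j$ for the child minus its average over the parents. Then $|\xi|\le n$, and $\xi$ has mean zero given the parents. Among these children,

$$E\xi^2=(1-1/r)\sum_i\mu_{t,i}(1-\mu_{t,i}).$$

Put $\kappa=\tau k^{r-1}<1$ and $\eta=\min(\kappa,1-\kappa)/n$. Keep each such child with probability $\kappa+\eta\xi$, and discard all other children. This keeps a fraction $\tau$ of the population. Since $f\ge g_j$, the mean fitness of this fraction is at least $F_t+\eta E\xi^2/\kappa$. Truncation does at least as well, so

$$F_{t+1}\ge F_t+\frac\eta\kappa\Big(1-\frac1r\Big)\sum_i\mu_{t,i}(1-\mu_{t,i}).$$

Since $F_t$ is bounded, the sum on the right tends to zero. Every limit point of $\mu_t$ is therefore concentrated on one string. By symmetry this string is $z_1$, the all-zero string $\mathbf 0$, the all-one string, or the complement of $z_1$. The values of $g_1$ there are $b$, $0$, $(2-k)b$ and $(1-k)b$. The last two are impossible, because $F_0$ exceeds the uniform mean $(2-k)b/2$ of $g_1$.

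It now suffices to show that $F_t>0$ for some $t$. Suppose not. Then $p_t^s$ converges to the point mass at $\mathbf0$, so $p_t(\mathbf0)\ge\tau$ for some $t$. No string of negative fitness is selected in this generation. Strings with a single one have fitness 1, so they must be absent from $p_t$.

Now let $t\ge1$ be any generation in which $\mathbf0$ is present and these strings are absent. Parents which can produce $\mathbf0$ can also produce a string with a single one, unless they all equal $\mathbf0$. Hence $\mathbf0$ is present in $p^s_{t-1}$. No other string is, because it could mate with copies of $\mathbf 0$. As truncation selected only $\mathbf0$, generation $t-1$ again contains $\mathbf0$ and no string with a single one. Descending to generation 0 gives a contradiction. This proves the convergence.

In both cases it follows that $\liminf_tp_t(z_j)\ge k^{-r}$ for every $j$.

Let $\Pi$ be a $(k-2)$-dimensional mixture. Its frequency vectors span a linear space of dimension at most $k-1$. The $k$ vectors $z_j/\sqrt b$ are orthonormal, so their squared distances from this space sum to at least 1. Thus some $z_j$ has squared distance at least $b/k=n/k^2$ from it. For every component $\pi_q$ of $\Pi$,

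$$\pi_q(z_j)\le e^{-\|q-z_j\|_1}\le e^{-\|q-z_j\|_2^2}\le e^{-n/k^2}.$$

Observing only whether $x=z_j$ gives $D(p_t\|\Pi)\ge p_t(z_j)\,n/k^2-\ln2$. □

**Remark:** Given $B\ge2$, take $k=\lfloor B\rfloor$ and $\tau=B^{1-r}$. Selection is then $(1/\tau,B)$-bounded. The error is $O(\log^3n)$ with $d=k-1$ dimensions, and of order $n$ with $d-1$ dimensions. If $B$ is not an integer, this happens from the usual random initial population.

The two theorems also determine how many parents are needed to stay close to Robbins' proportions, as gene-pool recombination does.

**Corollary:** *Fix $r$ and a truncation ratio $\tau$. If $r>1+\log_2(1/\tau)$, then for every fitness function and initial population the relative entropy from Robbins' proportions is $O(\log^3n)$ after $O(\log n)$ generations. Otherwise it can stay of order $n$ forever.*

**Proof:** The condition says that $\tau^{-1/(r-1)}<2$, which gives $d=0$ in Theorem 3. If it fails, use Theorem 4 with $k=2$. □

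## 8 Tournament selection in a finite population

Consider a population of $N$ strings. Each child is produced independently by uniform crossover of two parents, with or without mutation. Each parent is the winner of a tournament among $s$ strings drawn with replacement, with ties broken at random. The fitness function is arbitrary but fixed in advance. Let $d=\lfloor(s-1)^2/(2s-1)\rfloor$, and let $T=O(\log n)$ be as in the proof of Theorem 3.

**Theorem 5** *Fix $t\ge T$ and condition on generation $t-T$. Then any $h$ specified members of generation $t$ are within total variation distance $h^2(2s)^{2T}/N$ of $h$ independent samples from a distribution with properties (a)–(c) of Theorem 3.*

*There is a constant $C=C(s)$ such that for $N\ge n^C$, with probability at least $1-1/n$, the covariance matrix of generation $t$ has at most $d$ eigenvalues larger than $C\ln^2n$.*

**Proof:** Trace all tournament participants backwards. At depth $j$ there are at most $h(2s)^j$ draws. The probability that two draws coincide at some depth $j<T$ is at most $\sum_{j<T}h^2(2s)^{2j}/(2N)\le h^2(2s)^{2T}/N$. This event depends only on the indices drawn. Outside it, the $h$ strings are independent samples from generation $T$ of the infinite population model started at the empirical distribution of generation $t-T$. Theorem 3 applies to this model.

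Let $\varepsilon=4(2s)^{2T}/N$. By the case $h=2$, the population average of a function with values in $[0,1]$ differs from its model value by at most $1/N+2\varepsilon$ in mean square. Apply this to the functions $x_i$ and $x_ix_j$. The expected squared Frobenius distance between the two covariance matrices is at most $9n^2(1/N+2\varepsilon)$. For large $C$ this is at most $1/n$. With probability at least $1-1/n$, corresponding eigenvalues then differ by at most 1. □

## 9 Conclusion

Mühlenbein asked how important linkage disequilibrium is for two-parent recombination. For an infinite population with uniform crossover and bounded relative fitness, we have determined its form up to a polylogarithmic error. It can be very large, but only in a few directions. Each direction costs one unit of variance in relative fitness. Apart from these directions the population holds only $O(\log^3n)$ bits of dependence between genes, however many interactions the fitness function contains. This gives a rigorous form to his view that recombination does not learn gene interactions on a large scale.

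The theorem describes the population at each generation. It does not say that the gene frequencies follow the trajectory of UMDA, and the subspace may move with time. Nothing is claimed for one-point crossover, for algorithms which copy parents without crossover, or for small populations. The constants are not explicit, because Lemma 2 uses compactness. We do not know the best power of $\log n$ in (16). It is also open whether the vectors $q_j$ can always be taken in the convex hull of $d+1$ gene frequency vectors.

## Appendix

The following inequality is known (Birgé and Massart, 1998). We include a proof for completeness.

**Lemma 3** *If two distributions on a finite set satisfy $p\le Lp'$, then*

$$D(p\|p')\le(2+\ln L)\sum_x\big(\sqrt{p(x)}-\sqrt{p'(x)}\big)^2.$$

**Proof:** Put $z=\sqrt{p/p'}$ on the support of $p'$. Then $D(p\|p')$ is the mean of $2z^2\ln z-z^2+1$ under $p'$. Since $L\ge1$, it suffices to show that

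$$2z^2\ln z-z^2+1\le\big(2+2\max(0,\ln z)\big)(z-1)^2.$$

For $z\le1$, the right side minus the left side is $1-4z+3z^2-2z^2\ln z$. This vanishes at $z=1$ and has derivative $4(z-1-z\ln z)\le0$, so it is nonnegative.

For $z\ge1$, the claim is equivalent to $2(2z-1)\ln z\le(3z-1)(z-1)$. This follows from $2\ln z\le z-1/z$ and $(2z-1)(z+1)/z\le3z-1$. □
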